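# Partial calmness is generic for bilevel programs with a linear lower level problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel programs in which the follower solves a linear program whose data depend on the leader's decision. Partial calmness, that is, exactness of the value function penalty, is known to fail for some of these problems. We prove that failure is exceptional. For semialgebraic, analytic or more general tame data, and for almost every constant shift of the follower's costs and right-hand side, partial calmness holds at every local solution. This is true in all dimensions, without smoothness or a constraint qualification. For fixed polyhedral constraints, affine costs and a smooth upper level objective, there is no exception at all. We also give a sharp probabilistic bound on the penalization parameter, and we apply the results to toll setting.

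## 1 Introduction

In a bilevel program, a leader fixes $x\in\mathbb R^n$ and a follower answers with a solution $y\in\mathbb R^m$ of a problem depending on $x$. We consider a follower who solves a linear program, with solution set

$$\Psi_p(x):=\operatorname*{Argmin}_y\{(c(x)+\theta)^\top y\mid A(x)y\le b(x)+\beta\}.\tag{1.1}$$

Here $A(x)$ has $l$ rows, and $p=(\beta,\theta)\in\mathbb R^{l+m}$ is a constant shift that neither player controls. The optimistic upper level problem is

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad(x,y)\in Z,\quad y\in\Psi_p(x).\tag{$P_p$}$$

Let $\varphi_p(x)$ be the optimal value in (1.1). On the set $Z_p:=\{(x,y)\in Z\mid A(x)y\le b(x)+\beta\}$, the gap

$$g_p(x,y):=(c(x)+\theta)^\top y-\varphi_p(x)\in[0,\infty]$$

vanishes exactly at the feasible points of $(P_p)$. This suggests the single-level problem

$$\min_{x,y}\ F(x,y)+\alpha g_p(x,y)\quad\text{s.t.}\quad(x,y)\in Z_p.\tag{$P_{p,\alpha}$}$$

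Local exactness of this penalization is the *partial calmness* condition of Ye and Zhu [20]. It underlies many optimality conditions and Newton-type methods; see, e.g., [4, 7, 21].

Without coupling constraints in $Z$, partial calmness holds for locally Lipschitz $F$ if $A$ and $c$ are constant [16, 20]. It was asserted for all lower level problems linear in $y$ in [4, Theorem 4.2], but Mehlitz, Minchenko and Zemkoho [16] refuted this. Mefo Kue, Raasch and Zemkoho [15] therefore designed another penalization for the model

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad Dx\le d,\quad y\in\operatorname*{Argmin}_y\{x^\top y\mid Ay\le b\},\tag{1.2}$$

which contains the toll-setting problem. Their exactness result assumes that the penalized problem has a solution at a vertex.

The difficulty is visible in an example from [15], where the follower minimizes $xy$ over $y\in[0,1]$. The feasible set has a corner at the origin, which is a local solution for $F=x+y$. The point $(t,t)$ has gap $t^2$, but its distance to the feasible set is $t$. The usual sufficient conditions, such as uniform weak sharp minima and R-regularity [8, 16, 20], bound this distance by the gap. They fail here, and they keep failing after every small shift $p$.

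We prove three results that need no such error bound.

- For tame data and almost every $p$, problem $(P_p)$ is partially calm at **every** local solution (Section 3). The function $F$ may be discontinuous, $Z$ may couple $x$ and $y$, and the lower level multipliers may be unbounded. So the refuted assertion of [4] is true generically.
- Problem (1.2) is **always** partially calm under the smoothness assumption of [15] (Section 4). In the bounded case, an explicit parameter removes all infeasible local solutions.
- Suppose that the follower optimizes over a fixed 0/1 polytope, $F$ is bounded and concave in $y$, and the costs carry independent noise of bounded density. Then a parameter **linear in the dimension** is exact with high probability, whatever the leader's feasible set (Section 5).

The closest genericity result is due to Ke, Yao, Ye and Zhang [12]. It treats smooth nonlinear lower level problems, but only for $n=1$ and for the combined program, which keeps lower level stationarity as a constraint. For smooth complementarity problems, the product penalty is exact under strong stationarity and a second order sufficient condition [19]; generic properties of smooth KKT reformulations are studied in [1]. Hu and Liu [10] prove global exactness for multi-affine objectives on products of polytopes, extending earlier work on toll setting [13]. For strongly monotone variational inequalities, Marcotte and Zhu [14] and Kalmoun [11] obtain exactness of the gap under a stability assumption or an error bound.

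Our main device is to leave an almost feasible point where it is, and to shift the problem until the point becomes feasible. The shift can be much larger than the gap. However, its large part can be chosen so that the leader's optimal value does not decrease. Deriving calmness almost everywhere from monotonicity of a value function goes back to Clarke [3], and genericity through tame geometry is developed in, e.g., [6]. Clarke's argument would relax $g_p\le0$ to $g_p\le\varepsilon$, whereas our follower remains exactly optimal.

## 2 Preliminaries

Norms are Euclidean unless indicated otherwise. We write $a_i^\top$ for the $i$th row of $A$ and $e_i$ for the $i$th unit vector.

Following [20], problem $(P_p)$ is *partially calm* at a local solution $(\bar x,\bar y)$ if there are $\alpha,\varepsilon>0$ such that

$$F(x,y)+\alpha g_p(x,y)\ge F(\bar x,\bar y)$$

for all $(x,y)\in Z_p$ near $(\bar x,\bar y)$ with $g_p(x,y)\le\varepsilon$. If $F$ is locally bounded below, the last restriction can be dropped by enlarging $\alpha$. The condition then says that $(\bar x,\bar y)$ solves $(P_{p,\alpha})$ locally.

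Let $(x,y)\in Z_p$ have a finite gap, and put $s:=b(x)+\beta-A(x)y\ge0$. By linear programming duality, there is $z$ with

$$z\ge0,\qquad c(x)+\theta+A(x)^\top z=0,\qquad g_p(x,y)=z^\top s.\tag{2.1}$$

Every $z$ satisfying the first two conditions has $z^\top s\ge g_p(x,y)$.

We also use Hoffman's lemma [9]: for each matrix $Q$ there is $H>0$ such that, for all $y$ and all $d$ with $\{y'\mid Qy'\le d\}\neq\emptyset$, the distance from $y$ to this set is at most $H\|(Qy-d)_+\|$.

Fix an o-minimal structure on the real field [5]. The reader may think of *definable* as meaning semialgebraic. Sets and functions obtained from definable ones by first-order formulas, such as infima and derivatives, are definable.

We call the data *tame* if, for each compact box $B$, the set $Z\cap B$ and the restrictions of $F,A,b,c$ to it are definable. This covers semialgebraic data, real-analytic data, finite maxima and minima of these, and integrality constraints on $x$.

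**Lemma 2.1.** *Let $V:\mathbb R^N\to[-\infty,\infty]$ be definable and $u_1,\dots,u_k\in\mathbb R^N$. Outside a finite union of $C^1$ manifolds of dimension less than $N$, each point where $V$ is finite has a neighbourhood on which $V$ is finite and $C^1$, and each $u_i^\top\nabla V$ has constant sign ($+$, $0$ or $-$).*

**Proof:** By the $C^1$ cell decomposition theorem [5, Chapter 7], $\mathbb R^N$ splits into finitely many cells on each of which $V$ is either infinite or $C^1$. On the open cells, the signs of the functions $u_i^\top\nabla V$ determine definable sets. Refine the decomposition accordingly and discard all cells that are not open. ∎

## 3 Single-level reformulation

We begin with the main result.

**Theorem 3.1.** *Let the data be tame, and let $A$ be bounded on bounded subsets of $Z$. There is a Lebesgue null set $\mathcal N\subset\mathbb R^{l+m}$ with the following properties.*

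*(i) For $p\notin\mathcal N$, problem $(P_p)$ is partially calm at each of its local solutions.*

*(ii) If the data are definable on all of $Z$, then $\mathcal N$ can be taken to be a finite union of $C^1$ manifolds of dimension less than $l+m$.*

*(iii) Suppose, in addition to (ii), that $A$ is bounded and $F$ is bounded below on $Z$. If $p\notin\mathcal N$ and $(P_p)$ is feasible, then $(P_p)$ and $(P_{p,\alpha})$ have the same optimal value and the same global solutions for all large $\alpha$.*

For $B\subset\mathbb R^{n+m}$, consider the leader's value function

$$V_B(p):=\inf\{F(x,y)\mid(x,y)\in Z\cap B,\ y\in\Psi_p(x)\}.$$

The theorem rests on the following criterion, which does not involve tameness.

**Proposition 3.2.** *Let $A$ be bounded on $Z\cap B$. Suppose that, near $\bar p$, the function $V:=V_B$ is finite and $C^1$, and each $\partial V/\partial\beta_i$ has constant sign. Then there are $\alpha,\varepsilon>0$ such that*

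$$F(x,y)+\alpha g_{\bar p}(x,y)\ge V(\bar p)$$

*for all $(x,y)\in Z_{\bar p}\cap B$ with $g_{\bar p}(x,y)\le\varepsilon$.*

**Proof:** Let $M\ge1$ bound all $\|a_i(x)\|$ on $Z\cap B$. Choose a closed ball $\Omega$ of radius $r>0$ around $\bar p=(\bar\beta,\bar\theta)$, constants $L,\mu>0$, and a partition $I^-\cup I^+$ of $\{1,\dots,l\}$ such that, on $\Omega$,

$$\|\nabla V\|\le L,\qquad \frac{\partial V}{\partial\beta_i}\le0\ \ (i\in I^-),\qquad\frac{\partial V}{\partial\beta_i}\ge\mu\ \ (i\in I^+).$$

Put

$$K:=\frac{LM}{\mu},\qquad\rho:=\frac{r}{l(K+M)},\qquad\varepsilon:=\rho^2,\qquad\alpha:=\frac{LM}{\rho}.$$

Take $(x,y)$ as in the statement and $s,z$ as in (2.1), and write $a_i=a_i(x)$. For each $i$, define a shift $d^i\in\mathbb R^l\times\mathbb R^m$ by

$$d^i:=\begin{cases}
(0,\ z_ia_i)&\text{if } s_i\ge\rho, &\text{(a)}\\
(-s_ie_i,\ 0)&\text{if } s_i<\rho\le z_i, &\text{(b)}\\
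(-s_ie_i,\ 0)&\text{if } s_i,z_i<\rho\text{ and } i\in I^-, &\text{(c)}\\
(Kz_ie_i,\ z_ia_i)&\text{if } s_i,z_i<\rho\text{ and } i\in I^+. &\text{(d)}
\end{cases}$$

Let $p':=\bar p+\sum_id^i$.

We first show that $y\in\Psi_{p'}(x)$. Let $J$ be the set of indices in cases (b) and (c). At $p'$, all slacks of $y$ are nonnegative, and those indexed by $J$ are zero. By (2.1), the new cost vector is

$$c(x)+\bar\theta+\sum_{i\notin J}z_ia_i=-\sum_{i\in J}z_ia_i.$$

These are the optimality conditions for $y$. Hence

$$F(x,y)\ge V(p').\tag{3.1}$$

Next, we estimate $V(p')$. In cases (a) and (b),

$$\|d^i\|\le Mz_is_i/\rho\le M\rho,$$

so $\nabla V^\top d^i\ge-\alpha z_is_i$ on $\Omega$. In cases (c) and (d), we have $\|d^i\|\le(K+M)\rho$ and, on $\Omega$,

$$\nabla V^\top d^i=-s_i\frac{\partial V}{\partial\beta_i}\ge0\quad\text{in (c)},\qquad\nabla V^\top d^i\ge(K\mu-LM)z_i=0\quad\text{in (d)}.$$

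The choice of $\rho$ gives $p'\in\Omega$. By the mean value theorem,

$$V(p')\ge V(\bar p)-\alpha z^\top s=V(\bar p)-\alpha g_{\bar p}(x,y).$$

Together with (3.1), this is the assertion. ∎

**Proof of Theorem 3.1:** For each compact box $B$ with rational vertices, $V_B$ is definable. Apply Lemma 2.1 to $V_B$ and the coordinate directions of $\beta$. Let $\mathcal N$ be the union of these countably many exceptional sets.

For (i), let $p\notin\mathcal N$ and let $(\bar x,\bar y)$ be a local solution. It lies in the interior of a rational box $B$ on which it is optimal. Thus $V_B(p)=F(\bar x,\bar y)$ is finite, and Proposition 3.2 gives partial calmness.

For (ii), the set of those $p$ at which partial calmness fails at some local solution is described by a first-order formula. It is therefore definable. It is null by (i), so its cell decomposition has no open cell. Replace $\mathcal N$ by the union of this set and the exceptional set of Lemma 2.1 for $V:=V_{\mathbb R^{n+m}}$.

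For (iii), $V(p)$ is finite. Proposition 3.2 gives $F+\alpha_0g_p\ge V(p)$ at the points of $Z_p$ with $g_p\le\varepsilon$, for some $\alpha_0,\varepsilon>0$. Since $F$ is bounded below, this extends to all of $Z_p$ after enlarging $\alpha_0$. So the optimal values agree for $\alpha\ge\alpha_0$. For $\alpha>\alpha_0$, a point with positive gap has $F+\alpha g_p>V(p)$, so the solution sets agree too. ∎

**Example 3.3.** The following problems show the role of the assumptions.

(i) *Linearity is needed.* Let the follower minimize $y^2/2+\theta y$, and let $F=y$. The gap is $(y+\theta)^2/2$, so partial calmness fails for every $\theta$.

(ii) *Shifting $\beta$ alone is not enough.* In [16, Example 4.5], $F=y-x$ and the follower minimizes $-x^2y$ over an interval. Whatever the nondegenerate compact interval, $x=0$ and its left endpoint form a local solution. Increasing $x$ decreases $F$ linearly, while the gap is $O(x^2)$.

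(iii) *Shifting $\theta$ alone is not enough.* Let $Z=\{y=x^2\}$ and $F=x$, and let the follower minimize $(1+\theta)y$ over $y\ge0$. For $\theta>-1$, the origin is the only feasible point. It does not locally minimize $x+\alpha(1+\theta)x^2$.

(iv) *Continuity cannot replace tameness.* Let $F=f(x)+y^2$, and let the follower minimize $(x+\theta)y$ over $[-1-\beta_1,1+\beta_2]$, with $|\beta_i|<1$. Then $(-\theta,0)$ is a local solution. Partial calmness implies $f(x)\ge f(-\theta)-2\alpha|x+\theta|$ near $-\theta$. For a typical Brownian path $f$, this fails at almost every $\theta$, by the law of the iterated logarithm and Fubini's theorem.

**Remark 3.4.** Since $Z$ may couple the variables, $x$ may contain a copy of $y$. So $A,b,c$ may depend on $y$ as well. Consider a nonlinear lower level problem $\min_y\{f(x,y)+\theta^\top y\mid h(x,y)\le\beta\}$ with tame $C^1$ data, and take

$$c=\nabla_yf,\qquad A=\nabla_yh,\qquad b=Ay-h.$$

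Then $g_p$ vanishes exactly at the lower level KKT points. Also, $g_p\le z^\top(\beta-h)$ for each $z\ge0$ with $\nabla_yf+\theta+\nabla_yh^\top z=0$. Hence, for almost every $p$, the product penalty for the KKT reformulation used in [21] satisfies the partial calmness condition at all solutions that are local with respect to $(x,y)$.

In network models, one does not want to perturb the follower's constraints. If $A$ is constant and there are no coupling constraints, it suffices to shift the costs. In the next theorem, $\beta=0$ and we write $\theta$ for $p$. We let $c$ depend on $y$ in order to cover congestion. Thus

$$g_\theta(x,y)=\sup\{(c(x,y)+\theta)^\top(y-y')\mid Ay'\le b(x)\},\tag{3.2}$$

and the lower level constraint is the variational inequality $g_\theta(x,y)=0$.

**Theorem 3.5.** *Let the data be tame, with $Z=X\times\mathbb R^m$, constant $A$, and continuous $b$ and $c$. Suppose that, on bounded sets, $F$ and $c$ are Lipschitz in $y$ uniformly in $x$. Then, for almost every $\theta$, problem $(P_\theta)$ is partially calm at each of its local solutions.*

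**Proof:** Regard $V_B$ as a function of $\theta$. For each rational box $B$, discard the exceptional set of Lemma 2.1 for $V_B$ and the directions $a_1,\dots,a_l$. Let $\bar\theta$ be a remaining point, and let $(\bar x,\bar y)$ be a local solution. Choose $B$ as in the proof of Theorem 3.1, and put $V:=V_B$. Let $\Omega$ be a closed ball around $\bar\theta$ inside the neighbourhood given by Lemma 2.1.

Let $I$ be the lower level active set at $(\bar x,\bar y)$. Write

$$\bar w:=c(\bar x,\bar y)+\bar\theta=-A^\top\bar z,$$

where $\bar z\ge0$ is supported in $I$. For $i\in I$ and $t\ge-\bar z_i$, the point $(\bar x,\bar y)$ remains feasible at $\bar\theta-ta_i$. Hence $V(\bar\theta-ta_i)\le V(\bar\theta)$. It follows that $a_i^\top\nabla V(\bar\theta)\ge0$, with equality if $\bar z_i>0$. As the signs are constant, every $\pi\in\nabla V(\Omega)$ satisfies

$$a_i^\top\pi\ge0\quad(i\in I),\qquad\bar w^\top\pi=0.$$

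Now let $(x,y)\in Z_{\bar\theta}$ be close to $(\bar x,\bar y)$. Put $w:=c(x,y)+\bar\theta$ and $g:=g_{\bar\theta}(x,y)$. The slacks outside $I$ stay away from zero, and $\nabla V(\Omega)$ is bounded. So there is a fixed $\tau>0$ with $A(y-\tau\pi)\le b(x)$ for all $\pi\in\nabla V(\Omega)$. By (3.2),

$$g\ge\tau w^\top\pi=\tau(w-\bar w)^\top\pi.\tag{3.3}$$

The linear program with cost $\bar w$ and right-hand side $b(x)$ is primal and dual feasible. Let $y'$ be its solution nearest to $y$. Hoffman's lemma gives $\eta>0$, independent of $(x,y)$, with

$$2\eta\|y-y'\|\le\bar w^\top(y-y')\le\bar z^\top(b(x)-Ay).$$

The right-hand side tends to zero as $(x,y)\to(\bar x,\bar y)$, so $y'\to\bar y$. Once $\|w-\bar w\|\le\eta$, we also get

$$g\ge w^\top(y-y')\ge\eta\|y-y'\|.\tag{3.4}$$

The point $(x,y')$ is feasible at $\theta':=\bar w-c(x,y')$. For $(x,y)$ close enough to $(\bar x,\bar y)$, we have $(x,y')\in B$ and $\theta'\in\Omega$. The mean value theorem then gives $\pi\in\nabla V(\Omega)$ with

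$$F(x,y')\ge V(\theta')=V(\bar\theta)-\pi^\top(w-\bar w)-\pi^\top\big(c(x,y')-c(x,y)\big).$$

Let $\ell$ be a Lipschitz constant of $F$ and $c$ in $y$ on $B$, and let $L:=\max_\Omega\|\nabla V\|$. By (3.3) and (3.4),

$$F(x,y)\ge F(\bar x,\bar y)-\Big(\frac1\tau+\frac{\ell(1+L)}{\eta}\Big)g.\qquad∎$$

## 4 Problems with left-hand-side perturbation

We now show that the exceptional set is empty for the model of [15]. Let $X$ and $Y=\{y\mid Ay\le b\}$ be nonempty polyhedra, let $Z=X\times\mathbb R^m$, and let $c(x)=Cx+c_0$. The shift is absorbed into the data, so we omit the index $p$.

Suppose first that $X$ and $Y$ are bounded, with diameters $D_X$ and $D_Y$. For each vertex $y^*$ of $Y$, consider the polytope

$$X(y^*):=\{x\in X\mid y^*\in\Psi(x)\}.$$

Let $\gamma$ be the least positive value of $g(x',y')$, where $x'$ is a vertex of one of these polytopes and $y'$ is a vertex of $Y$. If there is no positive value, put $\gamma:=\infty$.

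**Theorem 4.1.** *Let $X$ and $Y$ be bounded. Suppose that, on $X\times Y$, the function $F$ is $\ell_1$-Lipschitz in $x$ and $\ell_2$-Lipschitz in $y$, and $F-\frac L2\|\cdot\|^2$ is concave for some $L\ge0$. If*

$$\alpha>\frac{\ell_1D_X+\ell_2D_Y+LD_XD_Y}{\gamma},\tag{4.1}$$

*then every local solution of $(P_\alpha)$ is a local solution of $(P)$. Moreover, the two problems have the same global solutions.*

The proof uses negative curvature of the gap, in the spirit of the weight-shifting argument of Motzkin and Straus [17].

**Proof:** Let $(x,y)\in X\times Y$ with $g(x,y)>0$. We show that it is not a local minimizer of $\Phi:=F+\alpha g$.

Choose a vertex $y^*\in\Psi(x)$. On $X(y^*)\times Y$, we have $g(x',y')=c(x')^\top(y'-y^*)$, which is affine in each argument. Write $x$ and $y$ as convex combinations, with positive weights, of vertices of $X(y^*)$ and of $Y$. Some pair $(\hat x,\hat y)$ of these vertices has a positive gap, so $g(\hat x,\hat y)\ge\gamma$.

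Put $u:=\hat x-x$ and $v:=\hat y-y$. As the weights are positive, $x+tu\in X(y^*)$ and $y+tv\in Y$ for small $t$ of either sign. Furthermore,

$$\gamma\le g(\hat x,\hat y)=g(x,\hat y)+(Cu)^\top(y-y^*)+(Cu)^\top v.$$

By (4.1), one of the following cases occurs.

*Case 1: $\alpha g(x,\hat y)>\ell_2D_Y$.* For small $t>0$, the point $y+t(y^*-\hat y)$ belongs to $Y$. Moving there changes $\Phi$ by at most $t(\ell_2D_Y-\alpha g(x,\hat y))<0$.

*Case 2: $\alpha(Cu)^\top(y-y^*)>\ell_1D_X$.* Replacing $x$ by $x-tu$ changes $\Phi$ by at most $t(\ell_1D_X-\alpha(Cu)^\top(y-y^*))<0$.

*Case 3: $\alpha(Cu)^\top v>LD_XD_Y$.* Then $u,v\ne0$. With $h:=(u/\|u\|,-v/\|v\|)$ and small $t>0$,

$$\Phi((x,y)+th)+\Phi((x,y)-th)-2\Phi(x,y)\le2t^2\Big(L-\alpha\frac{(Cu)^\top v}{\|u\|\|v\|}\Big)<0.$$

So one of the two nearby points has a smaller value.

Thus every local solution of $(P_\alpha)$ is feasible for $(P)$, and therefore solves it locally. Finally, $(P_\alpha)$ has a global solution by compactness. All its global solutions are feasible, so the two global solution sets coincide. ∎

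**Theorem 4.2.** *Let $X$ and $Y$ be arbitrary nonempty polyhedra, and let $F$ have a locally Lipschitz gradient. Then $(P)$ is partially calm at every local solution. In particular, this holds for (1.2) whenever $F$ is twice continuously differentiable.*

**Proof:** Let $(\bar x,\bar y)$ be optimal on $B_1\times B_2$, where $B_1$ and $B_2$ are cubes centred at $\bar x$ and $\bar y$. Consider the truncated problem with the sets $X':=X\cap B_1$ and $Y':=Y\cap B_2$. Its gap $g'$ satisfies $g'\le g$. By convexity of the lower level problem, $g'(x,y)=0$ implies $g(x,y)=0$ if $y\in\operatorname{int}B_2$.

Let $B_2'$ be a smaller cube centred at $\bar y$, and put $\tilde F:=F+K\operatorname{dist}(y,B_2')^2$. This function has a Lipschitz gradient on $X'\times Y'$. For large $K$, we have $\tilde F\ge F(\bar x,\bar y)$ at all points of $X'\times Y'$ with $y\in\partial B_2$. The same inequality therefore holds on the whole feasible set of the truncated problem.

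By Theorem 4.1, $\tilde F+\alpha g'\ge F(\bar x,\bar y)$ on $X'\times Y'$ for some $\alpha$. Near $(\bar x,\bar y)$ we have $\tilde F=F$ and $g'\le g$, which proves the claim. ∎

**Remark 4.3.** By (2.1), Theorem 4.2 also gives local exactness for the smooth, linearly constrained problem

$$\min_{x,y,z}\ F(x,y)+\alpha z^\top(b-Ay)\quad\text{s.t.}\quad x\in X,\ \ Ay\le b,\ \ z\ge0,\ \ c(x)+A^\top z=0.$$

This is the bilinear penalization that was set aside in [15] for lack of partial calmness. There is no conflict with [16, Example 4.9], where $X$ is a parabola.

**Example 4.4.** A Hölder continuous gradient is not enough in Theorem 4.2. In the introductory example, take $F=-xy(x^2+y^2)^{(\nu-1)/2}$ with $0<\nu<1$ and $F(0,0)=0$. The gradient is $\nu$-Hölder continuous, and $F$ vanishes on the feasible set near the origin. Yet, for every $\alpha$, we have $F(t,t)+\alpha t^2<0$ for small $t>0$.

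## 5 Size of the penalization parameter

The factor $1/\gamma$ in (4.1) cannot be avoided: for $X=\{\gamma\}$, $Y=[0,1]$, $c(x)=x$ and $F=-y$, exactness requires $\alpha\ge1/\gamma$. We show that such large parameters are rare if $F$ is concave in $y$.

In this section, $Y=\{y\mid Ay\le b\}$ is a fixed nonempty polytope, $\beta=0$ and $Z=X\times\mathbb R^m$. The nonempty set $X$ and the map $c:X\to\mathbb R^m$ are **arbitrary**. We say that $\alpha$ *fails* at $\theta$ if $(P_{\theta,\alpha})$ has a global solution with positive gap. If the penalized problem is solvable and $\alpha$ does not fail, then it has the same global solutions as $(P_\theta)$.

**Theorem 5.1.** *Let $F$ be concave in $y$, and let $\Delta:=\sup_{X\times Y}F-\inf_{X\times Y}F$ be finite.*

*(i) Suppose that the vertices of $Y$ belong to $\{0,1\}^m$, and that the components of $\theta$ are independent with densities at most $\kappa$. Then*

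$$\Pr(\alpha\text{ fails at }\theta)\le\frac{2m\kappa\Delta}{\alpha}.$$

*(ii) For general $Y$, scale the rows of $A$ to unit length, and let $\delta$ be the least positive slack $b_i-a_i^\top v$ at a vertex $v$. If $\theta$ is Gaussian with covariance $\sigma^2I$, then*

$$\Pr(\alpha\text{ fails at }\theta)\le\frac{l\Delta}{\sqrt{2\pi}\,\sigma\delta\alpha}.$$

If the event is not measurable, the bounds hold for its outer probability.

The result is related to the isolation lemma [18] and to the winner gap estimates of Beier and Vöcking [2]. From them we borrow the idea of grouping solutions by the value of one coordinate. Those estimates cannot be applied to the follower directly, because the leader knows $\theta$ and can create ties on purpose.

**Proof:** We use $k$ inequalities $a_i^\top y\le b_i$, valid on $Y$, with $\|a_i\|=1$. In (i), these are the $k=2m$ bounds $0\le y\le1$, and we put $\delta:=1$. In (ii), they are the $k=l$ given constraints, and we put $\kappa:=1/(\sqrt{2\pi}\sigma)$. Let $I(v)$ index those active at a vertex $v$. In both cases,

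$$\sum_{i\in I(v)}(b_i-a_i^\top v')\ge\delta\quad\text{for all vertices }v'\ne v.\tag{5.1}$$

With $x$ ranging over $X$ and $v$ over the vertices of $Y$, define

$$U(\theta):=\inf_{x,v}\,[F(x,v)+\alpha g_\theta(x,v)],$$

$$U_i(\theta):=\min\Big\{\sup_{X\times Y}F,\ \inf_{x,\,v:\ i\in I(v)}[F(x,v)+\alpha g_\theta(x,v)]\Big\}.$$

Then $\inf_{X\times Y}F\le U\le U_i\le\sup_{X\times Y}F$. Since $g_\theta(x,v)=\max_{v'}(c(x)+\theta)^\top(v-v')$, all these functions are Lipschitz. For $i\in I(v)$,

$$g_{\theta+ta_i}(x,v)=\max_{v'}\big[(c(x)+\theta)^\top(v-v')+t(b_i-a_i^\top v')\big]$$

is nondecreasing in $t$. Hence $U_i$ is nondecreasing along every line with direction $a_i$, and it increases there by at most $\Delta$. Conditionally on the component of $\theta$ orthogonal to $a_i$, the remaining coordinate has density at most $\kappa$. Integration along these lines gives

$$a_i^\top\nabla U_i\ge0\ \text{ almost everywhere},\qquad\mathbb E\,[a_i^\top\nabla U_i(\theta)]\le\kappa\Delta.\tag{5.2}$$

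By Rademacher's theorem, $U$ and all $U_i$ are differentiable at almost every $\theta$. Suppose that $\alpha$ fails at such a point, and let $(x,y)$ be a penalized solution with positive gap. Write $y$ as a convex combination of vertices with positive weights. By concavity, each of these vertices, paired with $x$, is also a solution. Since the gap is affine in $y$, one of them, say $v$, has $g_\theta(x,v)>0$.

Put $d:=\sum_{i\in I(v)}a_i$. By (5.1), for $t\geq 0$,

$$g_{\theta-td}(x,v)\le\max\{0,\ g_\theta(x,v)-t\delta\}.$$

So $U(\theta-td)\le U(\theta)-\alpha\delta t$ for small $t>0$, and $d^\top\nabla U(\theta)\ge\alpha\delta$.

For $i\in I(v)$, the nonnegative function $U_i-U$ vanishes at $\theta$. Hence $\nabla U_i(\theta)=\nabla U(\theta)$, and

$$\alpha\delta\le\sum_{i\in I(v)}a_i^\top\nabla U_i(\theta)\le\sum_{i=1}^ka_i^\top\nabla U_i(\theta).$$

By (5.2) and Markov's inequality, the last sum reaches $\alpha\delta$ with probability at most $k\kappa\Delta/(\alpha\delta)$. ∎

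**Remark 5.2.** The proof of (i) also applies if the follower minimizes $f(x,y)+\theta^\top y$ over any nonempty set $Y(x)\subset\{0,1\}^m$, with arbitrary $f$ and bounded $F$. One lets $v,v'$ range over $Y(x)$ and replaces $c(x)^\top(v-v')$ by $f(x,v)-f(x,v')$. So the bound holds for general binary followers.

**Example 5.3.** The constant $2$ in (i) is optimal for every $m$. Let

$$X=\{0,1\}^m,\qquad Y=[0,1]^m,\qquad c_i(x)=\frac{2x_i-1}{\alpha},\qquad F=\min\{1,\|x-y\|_1\}.$$

Then $F$ is concave in $y$ on $Y$, and $\Delta=1$. Let the $\theta_i$ be independent and uniform on $[-\frac1{2\kappa},\frac1{2\kappa}]$, with $\alpha>2\kappa$.

Suppose that $0<|\theta_i|<1/\alpha$ for one index $i$, and $|\theta_j|>1/\alpha$ for all others. The follower then chooses $y_i=1-x_i$, so the optimal value of $(P_\theta)$ is $1$. Now let $x=y$ be the indicator vector of $\{j\mid\theta_j<0\}$. Its penalized value is $1-\alpha|\theta_i|<1$, so $\alpha$ fails. This event has probability

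$$\frac{2m\kappa}{\alpha}\Big(1-\frac{2\kappa}{\alpha}\Big)^{m-1},$$

which is asymptotic to the bound as $\alpha\to\infty$.

**Example 5.4.** Without concavity there is no polynomial bound, even for (1.2) with a convex quadratic objective. Let $m=r^2$, and let $Q\in\mathbb R^{r\times m}$ have the columns $e_i$ and $e_i\pm e_j$, $i<j$. Put

$$X=\{x\mid Qx=0,\ \|x\|_\infty\le2r\},\qquad Y=[0,1]^m,\qquad c(x)=x,\qquad F=\sum_k\big(y_k-\tfrac12\big)^2.$$

We claim that, for almost every $\theta\in[-1,1]^m$, every $\alpha<2^{\sqrt m}/(8m)$ fails.

Let $\zeta:=Q\theta$, so that $\|\zeta\|_\infty\le2r-1$. For almost every $\theta$, no $r-1$ columns of $Q$ have $\zeta$ in their span. Then $x+\theta$ has at least $r$ nonzero entries for each $x\in X$. The corresponding entries of an optimal $y$ are $0$ or $1$, so the optimal value of $(P_\theta)$ is at least $r/4$.

Two of the $2^r$ subset sums of $\zeta$ differ by at most

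$$\omega:=\frac{r(2r-1)}{2^r-1}\le2r-1.$$

So there is $q\in\{0,\pm1\}^r$ with $|q^\top\zeta|\le\omega$ and $q_j=1$ for some $j$. We have

$$\zeta=\sum_{i\ne j}\zeta_i(e_i-q_ie_j)+(q^\top\zeta)e_j.$$

This writes $\zeta=Qw$, where $\|w\|_\infty\le2r-1$ and $w$ is supported on $r$ entries, one of modulus at most $\omega$. Take $x:=w-\theta\in X$. Choose $y_k$ optimally for the follower on the other $r-1$ entries, and put $y_k=\frac12$ elsewhere. The penalized value is at most $(r-1)/4+\alpha\omega/2$. This is less than $r/4$ for $\alpha<2^r/(8r^2)$, as claimed.

## 6 Application to the toll-setting problem

We conclude with the model of [13, 15]. A network has a set $\mathcal A$ of links and a set $\mathcal O$ of origin–destination pairs with demands $d^k$. The road authority selects a toll vector $T$ from a set $\mathcal T$, with $T_a=0$ on untolled links. The users take cheapest routes for the link costs $c_a+T_a$.

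The feasible aggregate link flows $y$ form a polyhedron. The authority minimizes $F(T,y)$, and $F=-T^\top y$ corresponds to revenue maximization. With congestion, the link costs become a function $c(T,y)$, and (3.2) vanishes exactly at the Wardrop equilibria.

In (ii) and (iv) below, each pair $k$ is described by a unit flow $y^k$ with $0\le y^k\le1$, and the penalty is the sum of the gaps of these unit flows. The upper bounds do not change the users' choices when link costs are positive.

**Theorem 6.1.** *The following statements hold for the toll-setting problem.*

*(i) Without congestion, if $\mathcal T$ is a polyhedron and $\nabla F$ is locally Lipschitz, then partial calmness holds at every local solution, for all travel costs.*

*(ii) Suppose, in addition, that there is one origin–destination pair, the costs are integers, and $\mathcal T$ is a box with integer bounds. Then Theorem 4.1 applies for all $\alpha>\ell_1D_X+\ell_2D_Y+LD_XD_Y$.*

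*(iii) With congestion, let $\mathcal T$, $F$ and $c$ be tame, with $F$ and $c$ locally Lipschitz. For almost every constant shift of the link costs, partial calmness holds at every local solution. Neither monotonicity nor uniqueness of the equilibrium is required.*

*(iv) Without congestion, consider revenue maximization over any nonempty compact set $\mathcal T\subset\mathbb R^{\mathcal A}_+$. Let pair $k$ perceive the cost $c_a+T_a+\theta_a^k$ on link $a$, where the $\theta^k_a$ are independent with densities at most $\kappa$. If*

$$\alpha>\frac{2\kappa\,|\mathcal A|\,|\mathcal O|}{\varepsilon}\Big(\sum_kd^k\Big)\max_{T\in\mathcal T}\|T\|_1,$$

*then the penalized problem and the toll-setting problem have the same global solutions with probability at least $1-\varepsilon$.*

**Proof:** Statement (i) follows from Theorem 4.2, and (iii) follows from Theorem 3.5.

For (ii), put $x:=c+T$, which ranges over an integer box $X$. The constraint matrix $A$ of the unit flow polytope is totally unimodular, so the vertices of $Y$ are integral. Let $I$ be the active set of a vertex $y^*$. Then $X(y^*)$ is the image of

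$$\{z\ge0\mid-A_I^\top z\in X\}$$

under $z\mapsto-A_I^\top z$. This polyhedron is pointed, and its vertices are integral by total unimodularity. Each vertex of its image is the image of a vertex, and is therefore integral. So all gaps in the definition of $\gamma$ are integers, and $\gamma\ge1$.

For (iv), the product of the unit flow polytopes has 0/1 vertices and lies in dimension $m=|\mathcal A||\mathcal O|$. The revenue $\sum_kd^kT^\top y^k$ is linear in the flows, and it lies between $0$ and $(\sum_kd^k)\max_{\mathcal T}\|T\|_1$. The penalized problem is solvable by compactness. Theorem 5.1(i) now gives the assertion. ∎

**Remark 6.2.** These results justify the penalization, but the penalized problem remains nonconvex. The nonsingularity assumptions of the Newton-type methods in [7, 21] must still be checked separately. We also do not know whether (iv) holds with a polynomial parameter when several origin–destination pairs share the same noise.
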